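# Acceleration without Smoothness: A Randomized Inertial Linesearch Algorithm with Linear Memory for Convex Bi-level Optimization in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that inertia and linesearch accelerate convex bi-level optimization in $\mathbb R^n$ even when no gradient is Lipschitz continuous. Our algorithm is randomized, stores a fixed number of vectors with logarithmically many bits per coordinate, and requires a bound on the norm of a solution. For convex Lipschitz objectives, $N$ first-order oracle calls bring the excess of both objectives down to $\tilde O(\sqrt n/N)$ with high probability, once $N$ exceeds $n$ by a polylogarithmic factor. Subgradient-type methods guarantee only $\tilde O(1/\sqrt N)$. Thus, for Lipschitz convex minimization, the oracle complexity of the subgradient method can be improved polynomially without increasing the order of its memory. For a composite inner objective whose differentiable part has a gradient with known modulus of continuity $\omega$, a forward-backward version attains inner error $O(r\omega(r))$ with $r=\tilde O(\sqrt n/N)$. Its outputs converge almost surely to the bi-level solution when the outer objective is strongly convex.

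*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K05.

*Key words and phrases.* Convex bi-level optimization, linesearch, inertial technique, uniformly continuous gradient, oracle complexity, memory.

## 1. INTRODUCTION

In a bi-level problem, one objective is used to choose among the minimizers of another. We consider the outer level problem

$$\min_{x\in\Gamma} g(x),\tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R$ is convex and $\Gamma$ is the solution set of the convex inner level problem

$$\min_{x\in\mathbb R^n}\{h(x):=h_1(x)+h_2(x)\}.\tag{1.2}$$

We fix a solution $p^*$ of (1.1), write $h^*=h(p^*)$ and $g^*=g(p^*)$, and suppose that a bound $R\ge\|p^*\|$ is known.

The inertial technique goes back to Polyak [19]. When $\nabla h_1$ is Lipschitz continuous, FISTA [1] uses inertia to improve the rate of forward-backward splitting from $1/N$ to $1/N^2$. For Problem (1.1), Sabach and Shtern [20] proposed BiG-SAM, and Shehu et al. [21] gave an inertial version. Accelerated bi-level rates under Lipschitz gradients are proved in [5, 22, 26].

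Bello Cruz and Nghia [2] replaced the Lipschitz condition by a linesearch. In 2024, Suantai and Thongsri [23] combined linesearch with inertia for Problem (1.1), under the following hypotheses:

(AI) $h_1$ is convex and differentiable, and $\nabla h_1$ is uniformly continuous;

(AII) $h_2$ is proper, convex and lower semi-continuous.

They obtained strong convergence for a smooth, strongly convex $g$. Their proof uses a positive lower bound on the step-sizes and gives no rate. It leaves open the question behind their construction: *how much can inertia and linesearch accelerate once the Lipschitz condition is gone?*

The known bounds suggest that the gain disappears with the smoothness. For a Hölder gradient of exponent $\nu$, the universal fast gradient method [17] has rate $N^{-(1+3\nu)/2}$; see [27] for more general smoothness conditions. As $\nu\to0$, this becomes the rate $N^{-1/2}$ of the subgradient method. Zhang et al. [26] obtained the latter rate, up to logarithms, for both levels of a nonsmooth bi-level problem. These rates are optimal when the dimension is at least of order $N$ [16]. For longer runs, cutting-plane methods are faster, but they store at least order $n^2$ numbers.

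Woodworth and Srebro [25] asked what lies between these extremes, and in particular whether the $\varepsilon^{-2}$ oracle calls of the subgradient method can be improved without much more memory. Nearly optimal oracle complexity is known to require superlinear memory [8, 14]. The linear-memory method of Blanchard et al. [4] improves on $\varepsilon^{-2}$ only when $\varepsilon$ is exponentially small in $n$. For the related feasibility problem with a separation oracle, Blanchard [3] proved that nearly linear memory forces essentially $\varepsilon^{-2}$ calls, even for randomized methods and polynomially small $\varepsilon$.

We prove the following results. Here $\tilde O$ hides logarithmic factors, and the guarantees hold with high probability.

1. If $h$ and $g$ are $G$-Lipschitz on $B(0,4R)$, then $\tilde O(\sqrt n\,GR/\varepsilon+n)$ calls and $\tilde O(n)$ bits suffice to find $x$ with $h(x)\le h^*+\varepsilon$ and $g(x)\le g^*+\varepsilon$ (Theorem 3.1).
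2. Under (AI) and (AII), with a known modulus of continuity $\omega$ of $\nabla h_1$, $\tilde O(\sqrt nR/r+n)$ forward-backward calls give inner excess $O(r\omega(r))$ and outer excess $O(r)$ (Theorem 3.2). For Hölder gradients and fixed $n$, the inner rate is $\tilde O(N^{-(1+\nu)})$. This exponent exceeds $(1+3\nu)/2$ for every $\nu<1$.
3. If $n\le\varepsilon^{-2}$, a convex $1$-Lipschitz function can be minimized over the unit ball with $\tilde O(\sqrt n/\varepsilon)$ calls and $O(n\log(1/\varepsilon))$ bits (Corollary 4.2). Hence the lower bound of [3] does not extend from feasibility to optimization.

To our knowledge, the third result is the first polynomial improvement on the subgradient method with linear memory at accuracies polynomially small in $n$.

The algorithm is a heavy ball method without friction. On a nonsmooth function, such a method can gain energy at every step, and the usual analysis adds up these gains. We instead choose both the inertial parameter and the step-size by a random linesearch that preserves a measure of Gibbs type. A volume estimate then bounds the gain over the whole run by $\tilde O(n)$ times the allowance for one step.

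Several ingredients have earlier sources. The linesearch adapts the event rule of rejection-free samplers [6, 18]; related velocity-jump processes and their mixing are studied in [13, 15]. Our proof needs no mixing estimate. Restarted frictionless dynamics for smooth objectives appear in [12, 24], and phase-space volume motivates the optimizer of [9]. Exponential time increments are used for acceleration in [11]. Randomized smoothing [10] also yields a $1/\varepsilon$ iteration count, but still uses order $\varepsilon^{-2}$ subgradients. Our reduction of Problem (1.1) to level problems follows [26].

Section 2 fixes the computational model and proves two lemmas. Section 3 contains the algorithm and its analysis. Section 4 gives applications, and Section 5 concludes.

## 2. PRELIMINARIES

We write $B(x,r)$ for a closed Euclidean ball and $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes absolute constants. The proximity operator is

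$$prox_{\lambda h_2}(x)=\operatorname{argmin}_u\Big\{h_2(u)+\frac1{2\lambda}\|u-x\|^2\Big\}.$$

A *first-order call* at $x$ returns the values and arbitrary subgradients of $h$ and $g$ at $x$. A *forward-backward call* at $(x,x',\lambda)$ returns $h_1(x)$, $\nabla h_1(x)$, the point $u=prox_{\lambda h_2}(x')$, the value $h_2(u)$, and the value and a subgradient of $g$ at $x$.

Memory is measured as in [25]. An algorithm uses $M$ bits if it retains only $M$ bits between consecutive calls. The input parameters and fresh random bits are freely available. Our algorithms use only differences of function values, and these have known bounds. Values can therefore be stored modulo a known number.

The first lemma explains the form of our linesearch.

**Lemma 2.1.** *Let $\psi:\mathbb R\to\mathbb R$ be convex, let $\Lambda>0$, and let $E$ be exponentially distributed with mean one. Consider the Markov kernel that moves $t_0$ to the unique $t\ge t_0$ with*

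$$\int_{t_0}^t\big(\Lambda+(\psi'(u))_+\big)\,du=E.$$

*It maps the measure $(\Lambda+(\psi')_-)e^{-\psi}dt$ to $(\Lambda+(\psi')_+)e^{-\psi}dt$.*

*Proof.* Choose primitives $A$ of $\Lambda+(\psi')_+$ and $B$ of $\Lambda+(\psi')_-$ with $A-B=\psi$. The kernel has density $A'(t)e^{A(t_0)-A(t)}$ on $t>t_0$. Since $B(t_0)\to-\infty$ as $t_0\to-\infty$, the image measure has density

$$A'(t)e^{-A(t)}\int_{-\infty}^tB'(t_0)e^{B(t_0)}\,dt_0=A'(t)e^{-\psi(t)}.\qquad\square$$

For a convex function $U$, let $\operatorname{osc}_\sigma(y,v)$ be the supremum of $\langle d-d',v\rangle$ over all subgradients $d,d'$ of $U$ at points of $B(y,\sigma)$. The second lemma says that a random point is rarely near a kink.

**Lemma 2.2.** *Let $U:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. If a real random variable $t$ has density at most $P$, then*

$$\mathbb E\operatorname{osc}_\sigma(x+tv,v)\le6L\sqrt{P\sigma\|v\|}.$$

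*Proof.* Put $\psi(t)=U(x+tv)$ and $q(t)=(\psi(t)-\psi(t-\ell))/\ell$, where $\ell>0$. If $d$ is a subgradient at a point of $B(x+tv,\sigma)$, the subgradient inequality in the directions $\pm\ell v$ gives

$$q(t)-2L\sigma/\ell\le\langle d,v\rangle\le q(t+\ell)+2L\sigma/\ell.$$

The function $q$ is nondecreasing and $|q|\le L\|v\|$, so $\int_{\mathbb R}(q(t+\ell)-q(t))\,dt\le2L\|v\|\ell$. The expectation is thus at most $2LP\|v\|\ell+4L\sigma/\ell$. Optimizing over $\ell$ proves the claim. $\square$

## 3. MAIN RESULTS

We first treat a single function in normalized units. Given $\kappa\ge1$ and $Q\ge10^6$, set

$$D=50n\log Q,\qquad\Lambda=10^5D,\qquad T=\lceil10^4\kappa\sqrt D+2D\rceil,\tag{3.3}$$

and $\theta=Q^{-3}$, $\sigma=Q^{-16}$, $s=Q^{-17}$. In Lemmas 3.3–3.5 we assume that

$$\Lambda\le Q,\qquad T\le Q,\qquad U:\mathbb R^n\to\mathbb R\text{ is convex and $Q$-Lipschitz},\qquad U(0)=0.\tag{3.4}$$

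In particular, $n\le Q$. At points of nondifferentiability, $\nabla U$ denotes a fixed Borel selection of $\partial U$.

---

**Algorithm 1** Linesearch$(\psi,E)$

(1) **Input** a convex function $\psi:\mathbb R\to\mathbb R$ and $E>0$.

(2) **Output** the unique $t>0$ such that

$$\Lambda t+\psi(t)-\min_{[0,t]}\psi=E.\tag{3.5}$$

---

The left side of (3.5) equals $\int_0^t(\Lambda+(\psi')_+)$. Hence the output satisfies

$$t\le E/\Lambda,\qquad\psi(t)\le\psi(0)+E.\tag{3.6}$$

In the next algorithm, $E_k,E_k'$ are exponential with mean one, and $x_0,v_0,\xi_k,\xi_k'$ are uniform on $[-s,s]^n$. Each is drawn independently of everything before it. The vectors $e_k,e_k'$ model computational errors. They may depend arbitrarily on the past, but are fixed before $\xi_k$ and $\xi_k'$, respectively, are drawn.

---

**Algorithm 2** Inertial run

(1) **Initialization.** Draw $x_0,v_0$. For $k=0,\dots,T-1$, perform Steps 1 and 2.

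(2) **Step 1.** Compute the inertial step:

$$\beta_k=\text{Linesearch}\big(t\mapsto U(x_k+tv_k),E_k\big),$$

$$y_k=x_k+\beta_kv_k,\qquad x_{k+1}=y_k+e_k+\xi_k.$$

(3) **Step 2.** With $d_k=\nabla U(x_{k+1})$, compute the gradient step:

$$\alpha_k=\text{Linesearch}\big(t\mapsto\tfrac12\|v_k-td_k\|^2,E_k'\big),$$

$$w_k=v_k-\alpha_kd_k,\qquad v_{k+1}=w_k+e_k'+\xi_k'.$$

---

Without the small perturbations, this is the heavy ball recursion

$$x_{k+1}=x_k+\frac{\beta_k}{\beta_{k-1}}(x_k-x_{k-1})-\beta_k\alpha_{k-1}\nabla U(x_k).$$

Define the energy $H(x,v)=U(x)+\frac12\|v\|^2$. Summing (3.6) bounds it only by $O(T)$. Part (iv) of the next lemma replaces this bound by $D$.

**Lemma 3.3.** *Let $\mathcal E$ be the event that all errors $e_k,e_k'$ have norm at most $Q^{-20}$. There is an event $\mathcal G\subset\mathcal E$ with $\mathbb P(\mathcal G)\ge\mathbb P(\mathcal E)-1/10$ on which the following hold:*

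(i) *$\sum_kE_k\le2T$, $\sum_kE_k'\le2T$, and $I:=\{k:E_k\ge\frac12,\ E_k'\ge\frac12\}$ has at least $T/3$ elements;*

(ii) *$\|v_k\|,\|w_k\|\le Q$ and $\|x_k\|\le Q^2$ for all $k$;*

(iii) *$\operatorname{osc}_\sigma(y_k,v_k)\le\theta$ for all $k$;*

(iv) *$H(x_k,v_k)\le D$ for all $k$.*

*Proof.* Each index belongs to $I$ with probability $1/e$, and $T\ge10^4$. By Chebyshev's inequality, (i) fails with probability at most $0.03$.

On $\mathcal E$, the perturbations $e_k+\xi_k$ and $e_k'+\xi_k'$ lie in the cube

$$\mathcal C=[-(1+\theta)s,(1+\theta)s]^n\subset B(0,\sigma).$$

By (3.6), $\|w_k\|^2\le\|v_k\|^2+2E_k'$. Thus $\mathcal E$ and (i) give $\|v_k\|,\|w_k\|\le2\sqrt T+(T+1)\sigma\le Q$. They also give $\|x_k\|\le2TQ/\Lambda+1\le Q^2$. This proves (ii).

If $\|v_k\|\le Q$, the conditional density of $\beta_k$ is at most $\Lambda+Q\|v_k\|\le2Q^2$. By Lemma 2.2, the conditional expectation of $\operatorname{osc}_\sigma(y_k,v_k)$ is then at most $6Q\sqrt{2Q^3\sigma}\le Q^{-5}$. So the probability that (ii) holds and (iii) fails is at most $TQ^{-5}/\theta\le1/Q$.

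To prove (iv), define

$$\pi_\pm(x,v)=\Big(1+\frac{\langle\nabla U(x),v\rangle_\pm}{\Lambda}\Big)e^{-H(x,v)}.$$

Call the run *alive* as long as all errors so far have norm at most $Q^{-20}$, all pairs $(y_j,v_j)$ so far satisfy (iii), and all $w_j$ so far have norm at most $Q$. For a pair $Z$ produced by the algorithm, write $Z\preceq M\pi$ if

$$\mathbb E\big[\chi(Z)\,\mathbf 1_{\{\text{alive when }Z\text{ is produced}\}}\big]\le M\int\chi\,\pi\,dx\,dv$$

for every Borel function $\chi\ge0$. Since $H(x_0,v_0)\le1$, we have $(x_0,v_0)\preceq e(2s)^{-2n}\pi_-$.

Suppose that $(x_k,v_k)\preceq M\pi_-$. Fix $v$ and apply Lemma 2.1 to $U$ on each line parallel to $v$. By Fubini's theorem,

$$(y_k,v_k)\preceq M\pi_+.$$

If $\|e_k\|\le Q^{-20}=\theta s$, the conditional law of $e_k+\xi_k$ is at most $(1+\theta)^n$ times the uniform law on $\mathcal C$. Moreover, on the set $\mathcal R=\{(y,v):\operatorname{osc}_\sigma(y,v)\le\theta\}$,

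$$\pi_+(y,v)\le e^{2\theta}\pi_+(y+\zeta,v)\qquad(\zeta\in\mathcal C),$$

because $Q\sigma\le\theta$ and $\Lambda\ge1$. With $\gamma=e^{(n+2)\theta}$, we obtain

$$\begin{aligned}
\mathbb E[\chi(x_{k+1},v_k)\mathbf 1_{\rm alive}]
&\le\frac{(1+\theta)^nM}{|\mathcal C|}\int_{\mathcal C}\int_{\mathcal R}\chi(y+\zeta,v)\,\pi_+(y,v)\,dy\,dv\,d\zeta\\
&\le\gamma M\int\chi\,\pi_+.
\end{aligned}$$

Thus $(x_{k+1},v_k)\preceq\gamma M\pi_+$.

Next fix $x$, put $d=\nabla U(x)$, and apply Lemma 2.1 to $\frac12\|\cdot\|^2$ on each line with direction $-d$. The derivative along such a line at $v$ is $-\langle d,v\rangle$, so the two signs are exchanged. Hence

$$(x_{k+1},w_k)\preceq\gamma M\pi_-.$$

Points with $d=0$ cause no difficulty, since there the velocity is unchanged and $\pi_+=\pi_-$.

Finally, for $\|w\|\le Q$ and $\zeta\in\mathcal C$,

$$\pi_-(x,w)\le e^{2Q\sigma+\sigma^2/2}\pi_-(x,w+\zeta)\le e^{2\theta}\pi_-(x,w+\zeta).$$

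The same perturbation argument gives $(x_{k+1},v_{k+1})\preceq\gamma^2M\pi_-$.

Since $\gamma^{2T}\le e$, induction yields $(x_k,v_k)\preceq e^2(2s)^{-2n}\pi_-$ for all $k\le T$. The set

$$\{(x,v):\|x\|\le Q^2,\ \|v\|\le Q,\ H(x,v)>D\}$$

has volume at most $(2Q^2)^n(2Q)^n$, and $\pi_-\le(1+Q^2)e^{-D}$ on it. So the probability that $\mathcal E$ and (i)–(iii) hold while (iv) fails is at most

$$Te^2(1+Q^2)Q^{37n}e^{-D}\le1/Q.$$

The exceptional probabilities add up to less than $1/10$. $\square$

We now combine the energy bound with a discrete form of the virial identity of mechanics.

**Lemma 3.4.** *Suppose that $U\le-2\Lambda$ on a ball $B(p,1)$ with $\|p\|\le\kappa$. Then, on $\mathcal G$,*

$$\min_{0\le k\le T}U(x_k)\le-D.$$

*Proof.* Suppose instead that $U(x_k)>-D$ for all $k$. Lemma 3.3(iv) gives

$$\|v_k\|\le2\sqrt D.\tag{3.7}$$

Apply the subgradient inequality at $x_{k+1}$ to a maximizer of $\langle d_k,\cdot\rangle$ on $B(p,1)$. Since $D\le\Lambda$, it gives

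$$\langle d_k,x_{k+1}-p\rangle\ge\Lambda+\|d_k\|.\tag{3.8}$$

Put $b_k=\alpha_k(\Lambda+\|d_k\|)$. We estimate $\sum b_k$ from both sides.

Let $J=\{k\in I:\langle d_k,v_k\rangle<-37\Lambda\}$. For $k\in J$, Lemma 3.3(iii) shows that every $d\in\partial U(y_k)$ satisfies $\langle d,v_k\rangle\le-36\Lambda$. By convexity, $U$ decreases along the whole segment from $x_k$ to $y_k$. Therefore $\beta_k=E_k/\Lambda$ and

$$U(y_k)-U(x_k)\le-36E_k\le-18.$$

For the other indices, $U(y_k)-U(x_k)\le E_k$ by (3.6). The initial point and the perturbations contribute at most $(T+1)Q\sigma\le1$. Hence

$$-D<U(x_T)\le1+2T-18|J|.$$

As $D+1\le T$, we get $|J|\le T/6$.

For $k\in I\setminus J$, the linesearch in Step 2 gives

$$\frac12\le E_k'=\int_0^{\alpha_k}\Big(\Lambda+\big(t\|d_k\|^2-\langle d_k,v_k\rangle\big)_+\Big)dt\le38b_k+\frac12b_k^2.$$

Thus $b_k\ge1/80$ for at least $T/6$ indices, and

$$\sum_kb_k\ge T/480.\tag{3.9}$$

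For the upper estimate, let $\ell=\|x_0\|+\sum_k\|x_{k+1}-x_k\|$. Then $\|x_k-p\|\le\kappa+\ell$. By (3.6) and (3.7), $\ell\le4T\sqrt D/\Lambda+1$. Summation by parts gives

$$\sum_k\langle v_k-v_{k+1},x_{k+1}-p\rangle=\langle v_0,x_0-p\rangle-\langle v_T,x_T-p\rangle+\sum_k\langle v_k,x_{k+1}-x_k\rangle.$$

By (3.8), the left side is at least $\sum b_k-T\sigma(\kappa+\ell)$. By (3.7), the right side is at most $6\sqrt D(\kappa+\ell)$. Using (3.3), we conclude that

$$\sum_kb_k\le7\sqrt D(\kappa+\ell)\le14\kappa\sqrt D+\frac{28DT}{\Lambda}\le0.00168\,T<\frac T{480}.$$

This contradicts (3.9). $\square$

The next lemma removes the need for exact linesearches and exact arithmetic.

**Lemma 3.5.** *Algorithm 2 can be implemented with $O(T\log Q)$ value-and-subgradient calls to $U$ and $O(n\log Q)$ bits, so that $\mathbb P(\mathcal G)\ge1/2$ and, on $\mathcal G$, each stored iterate is within $Q^{-20}$ of $x_k$.*

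*Proof.* Let $\eta=Q^{-c}$, where $c$ is a large absolute constant. Below, the exponents in $Q^{O(1)}$ do not depend on $c$. The machine holds approximations $\hat x_k,\hat v_k$ within $\eta$ of $x_k,v_k$, and samples the random variables to accuracy $\eta$. It abandons the run if a sampled exponential variable, $\|\hat x_k\|$ or $\|\hat v_k\|$ exceeds $2Q^2$. For the analysis, an abandoned run is continued with zero errors. On $\mathcal G$, the run is not abandoned.

The left side of (3.5) has slope at least one. So if $\psi$ is changed uniformly on $[0,2Q^2]$ by at most $a$, and $E$ by at most $a$, the root moves by at most $3a$.

In Step 1, use $\hat\psi(t)=U(\hat x_k+t\hat v_k)$. Bisection on the sign of a subgradient locates a minimizer $t_0$ of $\hat\psi$ on $[0,2Q^2]$. On this interval, the left side of (3.5) is

$$\Lambda t+\hat\psi(\max\{t,t_0\})-\hat\psi(t_0),$$

and a second bisection locates the root. With $O(\log Q)$ calls we obtain $\hat y_k$ with $\|\hat y_k-y_k\|\le Q^{O(1)}\eta$.

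Define $e_k=\hat y_k-y_k$. Then $x_{k+1}=\hat y_k+\xi_k$ exactly. The leading bits of $\xi_k$ determine $x_{k+1}$ to accuracy $\eta$, so the storage error does not accumulate.

In Step 2, the oracle returns a subgradient $\hat d_k$ at $\hat x_{k+1}$. Apply Lemma 2.2 with radius $\eta$ in each coordinate direction, conditioning on the past and on the other coordinates of $\xi_k$. This gives

$$\mathbb E\|\hat d_k-d_k\|\le6nQ\sqrt{\eta/s}.$$

For large $c$, it follows that $\|\hat d_k-d_k\|\le\eta^{1/4}$ except with probability $Q^{-2}$. The second linesearch needs no further calls, and yields $\hat w_k$ with $\|\hat w_k-w_k\|\le Q^{O(1)}\eta^{1/4}$ outside this exceptional event. Define $e_k'=\hat w_k-w_k$ and store $v_{k+1}$ in the same way.

For large $c$, both error bounds are at most $Q^{-20}$. Hence $\mathbb P(\mathcal E)\ge1-1/Q$, and Lemma 3.3 applies. Only a fixed number of vectors and scalars is retained, with $O(\log Q)$ bits per entry. $\square$

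We now return to two levels. Let $h,g:\mathbb R^n\to\mathbb R$ be convex, with Lipschitz constants $G_h,G_g$ on $B(0,4R)$. Given $0<r\le R$ and $\varepsilon_h,\varepsilon_g>0$, choose

$$K\ge\max\{2,\ n,\ R/r,\ G_hR/\varepsilon_h,\ G_gR/\varepsilon_g\},\tag{3.10}$$

and use (3.3) with $\kappa=4R/r$ and $Q=10^{12}K^3$.

---

**Algorithm 3** Find$(\phi)$

(1) **Initialization.** Put $z=0$ and $b(x)=20K(\|x\|/R-2)$. Let $\Phi=\max\{\phi,b\}$ on $B(0,4R)$ and $\Phi=b$ elsewhere.

(2) **Repeat** the following $\lceil C\log K\rceil$ times.

- If $\Phi(z)\le1$, return $z$.
- Let $\Delta$ be the largest power of two with $\Delta\le\Phi(z)$. Run Algorithm 2, as in Lemma 3.5, on
$$U(x)=\frac{2\Lambda}{\Delta}\big(\Phi(z+rx)-\Phi(z)\big).$$
- At the first stored iterate $\hat x$ whose computed value of $U$ is at most $-D/2$, end the run and replace $z$ by $z+r\hat x$.

(3) **Report** failure.

---

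For a family $\phi_t$, *bisection* means the following. We keep an interval $[t_-,t_+]$ and a witness $x$ with $\phi_{t_+}(x)\le1$. We call Find$(\phi_t)$ at the midpoint $t$. If it returns a point, that point becomes the witness and $t_+:=t$. Otherwise $t_-:=t$. The initial endpoints may be rounded outward by at most the stopping tolerance.

---

**Algorithm 4** Bi-level method

(1) **Step 1.** Apply bisection to $\phi_t=(h-t)/\varepsilon_h$, with endpoints $h(0)\pm3G_hR$ and witness $0$, until $t_+-t_-\le\varepsilon_h$. Set $\hat h=t_++\varepsilon_h$.

(2) **Step 2.** Starting from the last witness and the endpoints $g(0)\pm3G_gR$, apply bisection to

$$\phi_t=\max\Big\{\frac{h-\hat h}{\varepsilon_h}-1,\ \frac{g-t}{\varepsilon_g}\Big\}$$

until $t_+-t_-\le\varepsilon_g$.

(3) **Output** the last witness.

---

**Theorem 3.1.** *Let $h,g:\mathbb R^n\to\mathbb R$ be convex, with Lipschitz constants $G_h,G_g$ on $B(0,4R)$. Let $0<r\le R$, and let $K$ satisfy (3.10). Suppose that, for some $p\in B(0,R)$,*

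$$h\le\inf h+\varepsilon_h\quad\text{and}\quad g\le g(p)+\varepsilon_g\qquad\text{on }B(p,r).\tag{3.11}$$

*Then Algorithm 4 uses at most*

$$C\Big(\sqrt n\,\frac Rr+n\Big)\log^4K$$

*first-order calls and $Cn\log K$ bits. With probability at least $1-1/K$, its output $x\in B(0,3R)$ satisfies*

$$h(x)\le\inf h+5\varepsilon_h,\qquad g(x)\le g(p)+3\varepsilon_g.$$

*In particular, for Problem (1.1) one may take $p=p^*$, $\varepsilon_h=G_hr$ and $\varepsilon_g=G_gr$.*

*Proof.* Every $\phi$ passed to Algorithm 3 is convex. On $B(0,4R)$ it is $(K/R)$-Lipschitz and at most $10K$. Hence $\Phi=b$ for $\|x\|\ge3R$, so $\Phi$ is convex and $(20K/R)$-Lipschitz on $\mathbb R^n$. The value $\Phi(z)$ never increases from $\Phi(0)\le10K$, so $z\in B(0,3R)$ throughout. Since $\Delta\ge1$, each $U$ is $40K\Lambda$-Lipschitz. Our choice of $Q$ therefore ensures (3.4).

Suppose that $\phi\le0$ on $B(p,r)$. Then $\Phi\le0$ on this ball as well. So $U\le-2\Lambda$ on the unit ball centred at $(p-z)/r$, a point of norm at most $\kappa$. By Lemmas 3.4 and 3.5, each run replaces $z$ with conditional probability at least $1/2$.

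Allowing for rounding, an accepted point has $U(\hat x)\le-0.4D$. Since $\Delta>\Phi(z)/2$, each replacement multiplies $\Phi(z)$ by at most $1-10^{-6}$. Thus $\lceil10^6\log(10K)\rceil$ replacements suffice. By Hoeffding's inequality, Find$(\phi)$ fails with probability at most $K^{-10}$ if its constant $C$ is large enough.

There are at most $2\log_2(16K)$ calls to Find. With probability at least $1-1/K$, none of those with $\phi\le0$ on $B(p,r)$ fails. We work on this event.

In Step 1, (3.11) shows that $t_-\le\inf h+\varepsilon_h$ always holds. The last witness $x'$ therefore satisfies

$$\inf h\le h(x')\le\hat h\le\inf h+3\varepsilon_h.$$

As $\|x'\|\le3R$, it is a valid initial witness for Step 2. In that step, $\phi_t\le0$ on $B(p,r)$ whenever $t\ge g(p)+\varepsilon_g$. Hence $t_-\le g(p)+\varepsilon_g$ always holds. The output satisfies $h(x)\le\hat h+2\varepsilon_h$ and $g(x)\le t_++\varepsilon_g$, which gives the stated bounds.

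In total there are $O(\log^2K)$ runs, each with $O(T\log K)$ calls, and $T=O((\sqrt nR/r+n)\log K)$. The memory bound follows from Lemma 3.5. $\square$

Next we return to the hypotheses of [23], allowing $h_2$ to take the value $+\infty$. We apply Theorem 3.1 to augmented Lagrangian envelopes of $h$, so that the inner accuracy is governed by the modulus of $\nabla h_1$ alone.

**Theorem 3.2.** *Assume* (AI) *and* (AII)*. Let $\|p^*\|\le R$, and let $g$ be convex and $G$-Lipschitz on $B(0,4R)$. Suppose that numbers $0<r\le R/8$ and $\omega>0$ are given with*

$$\|\nabla h_1(x)-\nabla h_1(x')\|\le\omega\quad\text{whenever}\quad\|x-x'\|\le r.\tag{3.12}$$

*Let $K\ge\max\{n,R/r,\|\nabla h_1(0)\|/\omega\}$. Then a randomized algorithm with $C(\sqrt nR/r+n)\log^4K$ forward-backward calls and $Cn\log K$ bits returns, with probability at least $1-1/K$, a point $u\in B(0,4R)$ such that*

$$h(u)-h^*\le2\cdot10^4\,r\omega,\qquad g(u)-g^*\le11Gr.$$

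*Proof.* Put $y^*=\nabla h_1(p^*)$, so that $-y^*\in\partial h_2(p^*)$. The functions

$$D_1(x)=h_1(x)-h_1(p^*)-\langle y^*,x-p^*\rangle,\qquad D_2(u)=h_2(u)-h_2(p^*)+\langle y^*,u-p^*\rangle$$

are nonnegative, and $h-h^*=D_1+D_2$. By (3.12), $\nabla h_1$ varies by at most $\lceil t/r\rceil\omega$ over a distance $t$.

Suppose that we know $y$ and $\mu\ge2^{10}\omega$ with $\|y-y^*\|\le\mu$. Set $\lambda=r/\mu$ and

$$\tilde h(x)=h_1(x)+\min_u\Big\{h_2(u)+\langle y,u-x\rangle+\frac1{2\lambda}\|u-x\|^2\Big\}.$$

This function is finite and convex. The minimum is attained at $u(x)=prox_{\lambda h_2}(x-\lambda y)$, and

$$\nabla\tilde h(x)=\nabla h_1(x)-y+(x-u(x))/\lambda.$$

So one forward-backward call evaluates $\tilde h$ and its gradient. Nonexpansiveness of the proximity operator gives $\|u(x)-p^*\|\le\|x-p^*\|+r$. It follows that $\tilde h$ is $(13\mu R/r)$-Lipschitz on $B(0,4R)$.

We can write

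$$\tilde h(x)-h^*=\min_u\Big\{D_1(x)+D_2(u)+\langle y-y^*,u-x\rangle+\frac\mu{2r}\|u-x\|^2\Big\}.$$

Taking $u=p^*$ shows that $\tilde h(p^*)\le h^*$ and that $\tilde h\le h^*+2\mu r$ on $B(p^*,r)$. Young's inequality gives

$$\tilde h(x)-h^*\ge D_1(x)+D_2(u(x))+\frac\mu{4r}\|u(x)-x\|^2-\mu r.\tag{3.13}$$

In particular, $h^*-\mu r\le\inf\tilde h\le h^*$.

Apply Theorem 3.1 to $\tilde h$ and $g$ with $p=p^*$, $\varepsilon_h=3\mu r$, $\varepsilon_g=Gr$, and $K^3$ in place of $K$. Let $x$ be the output and put $u=u(x)$. With probability at least $1-K^{-3}$, we have $g(x)\le g^*+3Gr$ and, by (3.13),

$$D_1(x)+D_2(u)\le16\mu r,\qquad\|u-x\|\le8r.\tag{3.14}$$

Move a distance $128r$ from $x$ against $\nabla D_1(x)$. Since $D_1\ge0$, we get

$$0\le D_1(x)-128r\|\nabla D_1(x)\|+128^2r\omega,$$

and hence

$$\|\nabla h_1(x)-y^*\|\le\mu/8+128\omega\le\mu/4.\tag{3.15}$$

A rounded copy of $\nabla h_1(x)$ is therefore within $\mu/2$ of $y^*$, and it needs $O(n\log K)$ bits.

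Start with $\mu=2^{m+10}\omega$, where $m=\lceil\log_2(R/r)\rceil$, and with $y$ a rounded copy of $\nabla h_1(0)$. Repeat the construction, updating $y$ and halving $\mu$, until it has been carried out with $\mu=2^{10}\omega$. All $m+1$ stages succeed with probability at least $1-1/K$. At the last stage, (3.14) and (3.15) give

$$h(u)-h^*\le16\mu r+8r(\mu/4+8\omega)\le2\cdot10^4\,r\omega.$$

Also $\|u\|\le3R+8r\le4R$ and $g(u)\le g(x)+8Gr\le g^*+11Gr$.

It remains to count the calls. Before the last stage, only the inequality $\tilde h(x)\le\inf\tilde h+5\varepsilon_h$ is needed, and it can be obtained with $O(\log K)$ runs of Algorithm 2, as follows. Keep the parameter $K^3$, form $\Phi$ from $\phi=(\tilde h-\tilde h(0))/\varepsilon_h$ as in Algorithm 3, but replace $b$ by $b-5K^3$. Then $\Phi$ is convex, $\Phi=\phi$ on $B(0,2R)$, and $\{\Phi\le0\}\subset B(0,3R)$. Let $a=\max_{B(p^*,r)}\Phi$.

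Start with $z=0$ and $\Delta=1$, and perform runs as in Algorithm 3. Double $\Delta$ after each replacement of $z$. After a batch of three consecutive unsuccessful runs, replace $\Delta$ by $\max\{1,\Delta/2\}$. Call each such update a *round*. A replacement lowers $\Phi(z)$ by at least $2\cdot10^{-6}\Delta$, so $\Delta\le K^{O(1)}$ throughout.

While $W:=\Phi(z)-a>1$, consider the potential

$$V=10^7\log W+\big|\log_2(\Delta/W)+1\big|.$$

A replacement that leaves $W>1$ lowers $V$ by at least one: if $\Delta\le W/4$, doubling $\Delta$ does so, and otherwise $\log W$ falls by at least $5\cdot10^{-7}$. An unsuccessful round raises $V$ by at most one, and lowers it by one if $\Delta>W$. If $\Delta\le W$, Lemmas 3.4 and 3.5 show that the round is unsuccessful with conditional probability at most $1/8$. Thus, until $W\le1$, each round lowers $V$ by at least one with conditional probability at least $7/8$, and otherwise raises it by at most one.

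Since $V\ge0$ and initially $V=O(\log K)$, Hoeffding's inequality gives $W\le1$ after $C\log K$ rounds, except with probability $K^{-3}$. Then $\tilde h(z)\le\inf\tilde h+2\varepsilon_h$, as required. The first $m$ stages thus take $O(\log^2K)$ runs in total, as does the last stage. This gives the stated number of calls. $\square$

**Corollary 3.1.** *Assume* (AI) *and* (AII)*, with $g$, $G$ and $R$ as in Theorem 3.2. Let $\omega(\cdot)$ be a known nondecreasing modulus of continuity of $\nabla h_1$, enlarged if necessary so that $\omega(r)\ge cr$ for some $c>0$. Apply Theorem 3.2 successively with $r=2^{-j}R$, $j\ge3$, and let $u_N$ be the last output available after $N$ calls. Then, almost surely, for all sufficiently large $N$,*

$$h(u_N)-h^*\le Cr_N\,\omega(r_N),\qquad g(u_N)-g^*\le CGr_N,\qquad r_N=\frac{C\sqrt n\,R\log^4N}{N}.$$

*If $g$ is strongly convex, then $u_N\to p^*$ almost surely.*

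*Proof.* At stage $j$ we may take $2^j\le K=O(2^j)$. The failure probabilities are summable, so almost surely only finitely many stages fail. For large $j$, the stages up to $j$ use at most $C\sqrt n\,2^jj^4$ calls. This proves the estimates.

The outputs are eventually bounded. By lower semi-continuity, each cluster point solves Problem (1.1). Strong convexity makes that solution unique. $\square$

## 4. APPLICATIONS

We first apply Theorem 3.1 to the question of Woodworth and Srebro.

**Corollary 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, let $0<\varepsilon\le1/2$, and let $n\le\varepsilon^{-2}$. A randomized algorithm finds an $\varepsilon$-minimizer of $f$ on $B(0,1)$, with probability at least $0.9$, using*

$$C\,\frac{\sqrt n}{\varepsilon}\log^4\frac1\varepsilon\ \text{ first-order calls}\qquad\text{and}\qquad Cn\log\frac1\varepsilon\ \text{ bits}.$$

*Proof.* Apply Theorem 3.1 with $h=\operatorname{dist}(\cdot,B(0,1))$, $g=f$, $R=1$, $r=\varepsilon_h=\varepsilon_g=\varepsilon/8$ and $K=8\varepsilon^{-2}$. Projecting the output onto the ball increases $f$ by at most $5r$, so the total error is at most $8r$. Finally, $n\le\sqrt n/\varepsilon$. $\square$

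For example, at $\varepsilon=n^{-2}$ the subgradient bound is $O(n^4)$ calls, while ours is $\tilde O(n^{5/2})$ with the same order of memory.

The factor $\sqrt n$ cannot be replaced by $n^a$ with $a<1/2$ while keeping the dependence $\tilde O(1/\varepsilon)$. Indeed, when $n$ is of order $\varepsilon^{-2}$, randomized methods need $\Omega(\varepsilon^{-2})$ calls even with unlimited memory [7].

Our second example is the extreme learning machine model of [23], with a more general loss. Let $A$ be the hidden-layer matrix and $b$ the target vector, and take

$$h_1(x)=\|Ax-b\|_q^q,\qquad h_2(x)=\lambda\|x\|_1,\qquad g(x)=\tfrac12\|x\|^2,\qquad1\le q\le2.$$

For $q>1$, the gradient of $h_1$ is Hölder continuous with exponent $q-1$, and Corollary 3.1 applies. For $q=1$, Theorem 3.1 applies with the same sequence of radii. In both cases the outputs converge almost surely to the minimizer of least norm. Table 1 compares the guarantees for the inner error.

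TABLE 1. Inner error after $N$ calls, for fixed $n$ and up to logarithms.

| Loss exponent | Universal fast gradient method [17] | This paper |
|---|---|---|
| $q=1$ | $N^{-1/2}$ | $N^{-1}$ |
| $1<q<2$ | $N^{-(3q-2)/2}$ | $N^{-q}$ |
| $q=2$ | $N^{-2}$ | $N^{-2}$ |

The table concerns methods that see the loss only through an oracle. Methods that exploit its explicit form may do better. Our constants are large, and we make no claim about numerical performance.

## 5. CONCLUSIONS

In finite dimension, inertia and a randomized linesearch accelerate convex optimization without any smoothness. With linear memory, they reduce the oracle complexity of Lipschitz convex problems, with one or two levels, from order $\varepsilon^{-2}$ to $\tilde O(\sqrt n/\varepsilon+n)$. For a uniformly continuous gradient with known modulus $\omega$, the inner error is $O(r\omega(r))$ with $r=\tilde O(\sqrt n/N)$.

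As in [26], the estimate for the outer objective is one-sided, and we give no rate for the distance to the solution. We do not know whether a deterministic method can match these bounds, or whether linear memory permits $\mathrm{poly}(n)\,\varepsilon^{-a}$ calls with $a<1$.
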